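# Exploration Bonus on Hashed States for Regret Minimization in Undiscounted Markov Decision Processes with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study count-based exploration in undiscounted Markov Decision Processes (MDPs) with arbitrary state space, $A$ actions and optimal bias span at most $c$. A hash with $m$ cells is used only to compute the exploration bonus, while values are fitted on the raw states by least squares over a Bellman-complete class $\mathcal F$. We show that the resolution of the hash then need not grow with the horizon $T$. Our first algorithm, CC-SCAL, has regret $\widetilde O\big(c\sqrt{mAT(\ln|\mathcal F|+m)}\big)$ when the law of the next state within a cell is fixed up to a constant factor. We prove a matching lower bound. In particular, the linear dependence on $c$ is unavoidable, in contrast with tabular MDPs. Our second algorithm, RB-SCAL, uses a classical $1/\sqrt N$ bonus and has regret $\widetilde O(T^{2/3})$ when states in a cell have transitions within $\ell_1$-distance $1/(8A)$. This covers all Hölder continuous transitions on a cube, with a fixed grid. Both algorithms run in polynomial time given a least-squares oracle, and neither bound involves an eluder dimension or a discretization error.

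## 1. Introduction

A reinforcement learning (RL) agent has to try actions whose consequences it does not know, and it pays for these trials in regret. A simple way to direct them is to add an *exploration bonus* to the reward of rarely visited state-action pairs. In finite MDPs, a bonus of order $1/\sqrt{N(s,a)}$, where $N$ is the visit count, is provably efficient in the discounted setting (Strehl and Littman, 2008) and in the finite-horizon setting (Azar et al., 2017).

In large problems a state is rarely seen twice, and deep RL replaces $N$ by a surrogate (Bellemare et al., 2016). Tang et al. (2017) count visits to the cells of a *hash* of the state. Their method works at two resolutions: the counts are coarse, but the value function or policy is learned on the raw states.

Existing analyses of aggregated counts use a single resolution. Qian et al. (2018) brought exploration bonuses to the *undiscounted* setting with SCAL⁺, motivated by these deep RL methods. Their continuous variant C-SCAL⁺ counts and plans on the same cells, as does UCCRL (Ortner and Ryabko, 2012). Its regret therefore contains a term linear in $T$, which can only be reduced by refining the cells. An aggregation error also appears in the analyses of Taïga et al. (2018) and Dong et al. (2019). The tabular undiscounted problem now has minimax-optimal algorithms (Boone and Zhang, 2024; Zamir et al., 2026), but these do not address generalization.

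Algorithms for general function classes rely on other mechanisms. Wang et al. (2020) use confidence widths and pay for the eluder dimension, which can be exponential in $\ln|\mathcal F|$. Xie et al. (2023) replace this dimension by coverability, and He et al. (2024) treat the undiscounted setting under an eluder-type condition. Both optimize over a confidence set of value functions, a step with no known reduction to regression. The oracle-efficient methods of Amortila et al. (2024) and Hu et al. (2026) are episodic and estimate transition models or density ratios. Some side information appears necessary, since exploration in block MDPs can be computationally harder than regression (Golowich et al., 2024).

In this paper we show that a coarse hash can supply this information. It reduces regret minimization along a single trajectory to least squares. Thm. 1 collects our results.

**Theorem 1.** *Consider an MDP with $A$ actions and optimal bias span at most $c$, a hash with $m$ cells, and a finite class $\mathcal F$ that contains the Bellman backups of Asm. 3 up to error $1/T$.*

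*(a) If the law of the next state within each cell is fixed up to a factor $K$ (Asm. 6), the regret of CC-SCAL is, with high probability,*
$$\widetilde O\Big(K^{3/2}c\sqrt{mAT(\ln|\mathcal F|+m)}\Big).$$

*(b) Already for $K=1$, every algorithm has worst-case regret $\Omega\big(c\sqrt{mAT\ln|\mathcal F|}\big)$, in the regime where $m$ and $T$ are large and $\ln|\mathcal F|$ is at least of order $m\ln T$ (Thm. 10).*

*(c) If states in the same cell have transitions within $\ell_1$-distance $1/(8A)$ (Asm. 11), the regret of RB-SCAL is, with high probability,*
$$\widetilde O\Big(c\big(mA^2(\ln|\mathcal F|+mA)\big)^{1/3}T^{2/3}\Big).$$

*Both algorithms run in polynomial time given a least-squares oracle for $\mathcal F$.*

Rewards and optimal actions may vary arbitrarily inside a cell, so policies defined on cells can have linear regret under either assumption. As far as we know, Thm. 1 is the first regret guarantee for hashed counts combined with a general value class.

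CC-SCAL builds on the *counterfactual counts* introduced by Xu and Zeevi (2020) for contextual bandits, and on their pointwise potential argument. These counts depend on all past policies. Placing them in the regression targets would make the class of targets too large for a union bound. We show that one number per cell, estimated on a sliding window, can take their place. Value truncation comes from Fruit et al. (2018), and the treatment of a cell as a data-dependent mixture of kernels comes from Qian et al. (2018).

## 2. Preliminaries

### 2.1 Markov Decision Processes

The state space $\mathcal S$ is standard Borel and the action set $\mathcal A$ has $A\ge2$ elements. Playing $a$ in $s$ yields a reward in $[0,1]$ with mean $r(s,a)$ and a next state with law $p(\cdot|s,a)$. We write $Pv(s,a)=\int v\,dp(\cdot|s,a)$ and $\nu(v)=\int v\,d\nu$.

**Assumption 2.** *For a known $c\ge1$, there are $g^*\in[0,1]$ and a measurable $h^*:\mathcal S\to[0,c]$ such that $g^*+h^*(s)=\max_a(r+Ph^*)(s,a)$ for all $s$.*

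### 2.2 Hashing and function approximation

A *hash* is a known measurable partition $\mathcal I$ of $\mathcal S$ into at most $m$ cells. The cell of $s$ is $I(s)$. Let $R:=4c$, and let $\mathcal F$ be a finite class of measurable functions from $\mathcal S\times\mathcal A$ to $[0,R]$. For $f\in\mathcal F$ and $u:\mathcal I\times\mathcal A\to\mathbb R$, define
$$v_{f,u}(s):=\operatorname{clip}_{[0,3c]}\Big(\max_a\{f(s,a)+u(I(s),a)\}\Big).$$
We use the completeness condition of fitted value iteration (Munos and Szepesvári, 2008), applied to these functions.

**Assumption 3.** *For a known $\eta\ge0$ and all $f,u$, some $f'\in\mathcal F$ satisfies $\|r+Pv_{f,u}-f'\|_\infty\le\eta$.*

The error $\eta$ is governed by the richness of $\mathcal F$, and making it small does not require small cells. An infinite class can be replaced by a sup-norm net.

### 2.3 Learning Problem

The agent does not know $r$ or $p$ and cannot reset the state. Given $T\ge2$ and $\delta\in(0,1)$, it aims to control the regret $\Delta(T):=Tg^*-\sum_{t=1}^Tr_t$ with probability $1-\delta$.

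It is enough to solve an easier problem in which a *target* gain $g$ is supplied. Call a procedure *$\Phi$-reliable* if the following holds for every initial state and every $g\le g^*$. With probability at least $1-\delta/(2T)$, its first $n$ rewards sum to at least $gn-\Phi$, simultaneously for all $n\le T$.

The target is found by a guess-and-check loop.

> **Target search.** Set $\bar g=1$ and $n=1$. Repeat until $T$ steps have been played:
> 1. Start a fresh *run* of the procedure from the current state, with target $g=\bar g-\Phi/n$.
> 2. If its first $t$ rewards sum to less than $gt-\Phi$ for some $t\le n$, abort it and set $\bar g=g$.
> 3. Otherwise, stop it after $n$ steps and double $n$.

**Lemma 4.** *Suppose the procedure is $\Phi$-reliable and $\Phi\ge R\sqrt{T\ln(2T/\delta)}$. With probability at least $1-\delta$, the search makes at most $7(1+\log_2T)$ runs and $\Delta(T)\le14\Phi(1+\log_2T)$.*

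The proof is in App. A. From now on we describe a single run with a fixed target $g$.

### 2.4 Planning under span constraint by regression

A run has its own clock and plays an arbitrary action at time $0$. It then proceeds in episodes starting at times $1=t_1<t_2<\cdots$. Let $\mathcal H_t$ be the history up to and including the choice of $a_t$. It contains neither $r_t$ nor $s_{t+1}$. Some times $i\ge1$ are *training times*, and whether $i$ is one is determined by $\mathcal H_i$.

Given a depth $H$, episode $k$ sets $v_{H+1}\equiv3c$ and computes, for $j=H,\dots,1$,
$$f_j\in\operatorname*{argmin}_{f\in\mathcal F}\sum_{\text{training }i\le t_k-2}\big(f(s_i,a_i)-r_i-v_{j+1}(s_{i+1})\big)^2,\qquad v_j:=v_{f_j,\,B_j-g}.\tag{1}$$
Here $B_j\ge0$ is the exploration bonus. We omit the index $k$ and break all ties in a fixed order. The last transition is left out so that the plan is $\mathcal H_{t_k-1}$-measurable.

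Each bonus is described by $q$ numbers taken from a fixed set of at most $T+1$ values. We have $q=m$ in Sec. 3 and $q=mA$ in Sec. 4. Hence all $v_j$ belong to a fixed class $\mathcal V$ with $|\mathcal V|\le2|\mathcal F|(2T)^q$. Set
$$\iota:=2\ln|\mathcal F|+(q+1)\ln(2T)+\ln(9/\delta).$$
Each analysis below uses at most $9|\mathcal F|^2(2T)^q$ concentration inequalities (counted in App. E), each failing with probability at most $e^{-\iota}$. They hold together on a *good event* of probability at least $1-\delta/(2T)$. Statements on this event concern all episodes with $t_k\le T$ and all $j\le H$.

Let $e_j:=|f_j-r-Pv_{j+1}|\le R$ be the regression error.

**Lemma 5.** *On the good event, if there are $n$ training times before $t_k$, then*
$$\sum_{\text{training }i<t_k}e_j(s_i,a_i)^2\le3\eta^2n+5R^2\iota.$$

This standard bound is proved in App. A.

## 3. CC-SCAL: exploration bonus from counterfactual counts

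In this section the agent may steer freely between cells, but has limited influence on where it lands inside a cell.

**Assumption 6.** *For a known $K\ge1$, each cell $I$ carries an unknown measure $\nu_I$ of mass at most $1$ such that, for all $(s,a)$ and all measurable $Z\subseteq I$,*
$$p(I|s,a)\,\nu_I(Z)\le p(Z|s,a)\le K\,p(I|s,a)\,\nu_I(Z).$$

The probabilities $p(I|s,a)$ are unrestricted, so some cells may be hard or impossible to reach. We give two examples.

- **Covariates.** The state is a pair $(I,x)$, where $x$ is drawn afresh from a law depending on $I$. The reward and the next cell depend arbitrarily on $(I,x,a)$. Then $K=1$. This includes all finite MDPs and all stochastic contextual bandits.
- **Noisy control.** Let $\mathcal S=[0,1]^d$ and suppose $|\ln p(y|s,a)-\ln p(y'|s,a)|\le L\|y-y'\|_\infty^\alpha$. Cubes of side at most $L^{-1/\alpha}$ give $K=e^2$, with $\nu_I$ equal to $1/e$ times the uniform law on $I$. An instance is any measurable map into $\mathcal S$, possibly discontinuous, perturbed by Gaussian noise conditioned to stay in $\mathcal S$.

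### 3.1 The algorithm

An action can be played often in a cell and never be tried on half of it. Ordinary counts do not detect this. Let $\pi_i$ be the decision rule used at time $i$, and let $I_i:=I(s_i)$. The *counterfactual count* and the associated local bonus are
$$N_t(s,a):=\sum_{i=1}^{t-1}\mathbb 1\{I_i=I(s),\ \pi_i(s)=a\},\qquad b_t(s,a):=\frac{RH}{\max\{H,N_t(s,a)\}}.$$
Thus $N_t(s,a)$ counts the visits to the cell of $s$ at which the agent would have played $a$, had it landed on $s$. For singleton cells this is the usual count.

The amount by which the local bonus raises the value of a function $f$ is
$$G_t^f(s):=\max_a(f+b_t)(s,a)-\max_af(s,a)\in[0,R].$$
If $I$ was visited at least $H$ times during $1,\dots,t_k-1$, let $\widehat G_j(I)$ be the average of $G_i^{f_j}(s_i)$ over the last $H$ such visits $i$. We set
$$B_j(I):=\min\{2c,\ 2K\widehat G_j(I)+\varepsilon\},\quad\text{rounded up to a multiple of }2c/T.\tag{2}$$
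For all other cells, $B_j(I):=2c$. The parameters are
$$\beta:=6\eta^2T+12R^2\iota,\qquad H:=\Big\lceil\sqrt{\beta T/(KmAR^2)}\Big\rceil,\qquad\varepsilon:=\frac{K\beta}{RH}.$$

> **One run of CC-SCAL.** All times $i\ge1$ are training times. In episode $k$:
> 1. Compute $f_H,\dots,f_1$ from (1) with the bonus (2).
> 2. For $j=1,\dots,H$ and $t=t_k+j-1$, play $a_t=\pi_t(s_t)$, where $\pi_t(s):=\operatorname{argmax}_a(f_j+2b_{t_k})(s,a)$.

CC-SCAL is the target search applied to these runs, with $\Phi:=70K^{3/2}\sqrt{mA\beta T}\,(2+\ln T)$.

**Remark.** The vector $N_t(s_t,\cdot)$ is obtained by replaying $\pi_1,\dots,\pi_{t-1}$ in order at the single state $s_t$. This takes $O(At)$ function evaluations. The vector is then stored for use in (2). When $\Phi<T$, on the event of Lem. 4 the algorithm makes $\widetilde O(T)$ oracle calls and $\widetilde O(AT^2)$ evaluations. It never estimates a transition law or optimizes over states.

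### 3.2 Optimistic Exploration Bonus

Let $\mathcal H_{t-1}^+$ be $\mathcal H_{t-1}$ enlarged by the cell $I_t$. These $\sigma$-algebras form a filtration. By Asm. 6, every $\mathcal H_{t-1}$-measurable function $\psi\ge0$ satisfies
$$\nu_{I_t}(\psi)\le\mathbb E[\psi(s_t)\,|\,\mathcal H_{t-1}^+]\le K\nu_{I_t}(\psi).\tag{3}$$
Both $\pi_t$ and $b_t$ are $\mathcal H_{t-1}$-measurable.

Within episode $k$, write $b:=b_{t_k}$ and $G_j:=G_{t_k}^{f_j}$. The part of the regression error that the local bonus fails to cover is
$$\xi_j(s):=\max_a\big(e_j(s,a)-b(s,a)\big)_+.$$

**Lemma 7.** *On the good event, for every cell $I$:*

*(a) $K\nu_I(\xi_j)\le\varepsilon/4$.*

*(b) Either $B_j(I)=2c$ or $B_j(I)\ge K\nu_I(G_j+\xi_j)$.*

*(c) If $I$ was visited at least $H$ times during $1,\dots,t_k-1$, then for $t=t_k+j-1$,*
$$B_j(I)\le8K^2\nu_I\big(b(\cdot,\pi_t(\cdot))\big)+2\varepsilon+2c/T.$$

**Proof.** (a) For each fixed $(f,v)\in\mathcal F\times\mathcal V$, apply Lem. 15(a) to the variables $(f-r-Pv)^2(s_i,\pi_i(s_i))$. Take $(f,v)=(f_j,v_{j+1})$. By (3) and Lem. 5,
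$$\sum_I\nu_I\Big(\sum_aN_{t_k}(\cdot,a)\,e_j(\cdot,a)^2\Big)=\sum_{i=1}^{t_k-1}\nu_{I_i}\big(e_j(\cdot,\pi_i(\cdot))^2\big)\le\beta.$$
Where $N_{t_k}\le H$ we have $b=R\ge e_j$. Elsewhere, the AM-GM inequality gives $e_j-b\le N_{t_k}e_j^2/(4RH)$. Hence $\nu_I(\xi_j)\le\beta/(4RH)$.

(b) We may assume that $I$ has had at least $H$ visits. Fix $f$, $I$ and $l<T$. The event that time $i$ is one of the visits number $l+1,\dots,l+H$ to $I$ belongs to $\mathcal H_{i-1}^+$. Apply both inequalities of Lem. 15(a) to $G_i^f(s_i)$ multiplied by the indicator of this event. By (3), with sums over the window defining $\widehat G_j(I)$,
$$\frac1H\sum_i\nu_I(G_i^{f_j})\le2\widehat G_j(I)+\frac{2R\iota}H,\qquad\widehat G_j(I)\le\frac{2K}H\sum_i\nu_I(G_i^{f_j})+\frac{R\iota}H.\tag{4}$$
Counts only increase, so $G_j\le G_i^{f_j}$. Moreover $2KR\iota/H\le\varepsilon/6$. Therefore $K\nu_I(G_j)\le2K\widehat G_j(I)+\varepsilon/6$, and adding (a) proves the claim.

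(c) For $i$ in the window, $N_{t_k}\le N_i+H$ on $I$, so $b_i\le2b$ on $I$. Since $\pi_t$ is greedy for $f_j+2b$, every $s\in I$ satisfies
$$G_i^{f_j}(s)\le\max_a(f_j+2b)(s,a)-\max_af_j(s,a)\le2b(s,\pi_t(s)).$$
Insert this into the second inequality of (4), and then into (2). ∎

A least-squares fit can be very wrong at individual states, so we cannot expect $v_j\ge h^*$. The inequality does hold after averaging over one transition.

**Lemma 8 (Optimism).** *If $g\le g^*$, then on the good event $Pv_j\ge Ph^*$ and, for all $s$,*
$$\max_a(f_j+b)(s,a)-g\ge h^*(s)-\xi_j(s).\tag{5}$$

**Proof.** We use backward induction, starting from $v_{H+1}\ge h^*$. If $Pv_{j+1}\ge Ph^*$, then $f_j+b\ge r+Ph^*-\xi_j$. Maximizing over actions gives (5).

Now fix a cell $I$. If $B_j(I)=2c$, then $v_j\ge2c-1\ge h^*$ on $I$. Otherwise, (5) gives
$$\max_af_j(\cdot,a)+B_j(I)-g\ge h^*-G_j-\xi_j+B_j(I).$$
The right-hand side is at most $3c$, so it is also a lower bound on $v_j$. By Asm. 6 and Lem. 7(b),
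$$\int_I(v_j-h^*)\,dp(\cdot|s,a)\ge p(I|s,a)\big(B_j(I)-K\nu_I(G_j+\xi_j)\big)\ge0.$$
Summing over cells completes the induction. ∎

### 3.3 Regret Analysis of CC-SCAL

**Theorem 9.** *Under Asm. 2, 3 and 6, with probability at least $1-\delta$ the regret of CC-SCAL satisfies*
$$\Delta(T)=O\Big(K^{3/2}\Big(c\sqrt{mAT\big(\ln(|\mathcal F|/\delta)+m\ln T\big)}+\eta\sqrt{mA}\,T\Big)\ln^2T\Big).$$

**Proof sketch.** By Lem. 8, the shortfall $g-r_t$ telescopes within an episode, up to the two bonuses and the uncovered error. Lem. 7 bounds all three in terms of $\varepsilon$ and the average local bonus of the current policy. At each fixed state, the local bonuses form a harmonic series. The complete proof is in App. B.

The next result, proved in App. D, shows that the bound is tight up to logarithms for constant $K$.

**Theorem 10.** *Let $c\ge6$, $A\ge3$, $m\ge12000$, $D\ge3m\ln T$ and $T\ge c^2m^3AD$. There are a hash, a class $\mathcal F$ with $\ln|\mathcal F|\le2D$, and a finite family of MDPs satisfying Asm. 2, 3 and 6 with $K=1$ and $\eta=1/T$, such that every algorithm has*
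$$\mathbb E[\Delta(T)]\ge\frac{c\sqrt{mADT}}{4000}$$
*on some MDP of the family.*

**Remarks.** In tabular MDPs, the factor $c$ in the regret of SCAL⁺ can be improved to $\sqrt c$ (Boone and Zhang, 2024). Thm. 10 rules this out once values vary within cells. It also shows that the cost of exploration, $mA$, multiplies the cost of estimation, $\ln|\mathcal F|$.

In the covariate example, suppose the reward and cell-transition functions belong to a finite family $\Theta$. Every backup has the form $r+\sum_Ip(I|\cdot)z_I$ with $z\in[0,3c]^m$. Rounding $z$ gives $\eta=1/T$ and $\ln|\mathcal F|\le\ln|\Theta|+m\ln(3cT+1)$. The regret is then $\widetilde O\big(c\sqrt{mAT(\ln|\Theta|+m)}\big)$, whatever the dimension of the covariates.

Thm. 9 uses only the size of $\mathcal F$. On a tabular MDP with the class of all tables, it is weaker than the specialized bounds.

## 4. RB-SCAL: ordinary counts with random bursts

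We now replace Asm. 6 by the additive notion of similarity used for UCCRL and C-SCAL⁺.

**Assumption 11.** *If $I(s)=I(s')$, then $\|p(\cdot|s,a)-p(\cdot|s',a)\|_1\le1/(8A)$ for all $a$.*

Suppose $\mathcal S=[0,1]^d$ and $\|p(\cdot|s,a)-p(\cdot|s',a)\|_1\le L\|s-s'\|_\infty^\alpha$. Then Asm. 11 holds on a grid of $m=\lceil(8AL)^{1/\alpha}\rceil^d$ cells, independently of $T$. It places no restriction on the rewards.

### 4.1 The algorithm

A *burst* is a sequence of $J:=\lceil\log_2T\rceil$ independent uniform actions, in the spirit of temporally extended $\epsilon$-greedy exploration (Dabney et al., 2021). The training times are the times inside bursts. Let $N_k(I,a)$ be the number of bursts launched from $(I,a)$ before episode $k$. For all $j$ we use the bonus
$$B(I,a):=\min\Big\{4R,\ 5\sqrt{A\beta/N_k(I,a)}\Big\},\tag{6}$$
which equals $4R$ when the count is zero. In this section the parameters are
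$$H:=\big\lceil(T/(mA^2\iota))^{1/3}\big\rceil,\qquad M:=2T/H+\iota,\qquad\beta:=6\eta^2JM+12R^2\iota.$$

> **One run of RB-SCAL.** In episode $k$, compute (1) with the bonus (6). Then, for $j=1,\dots,H$:
> 1. Play the greedy action $a_t=\operatorname{argmax}_a\{f_j(s_t,a)+B(I(s_t),a)\}$.
> 2. With probability $1/H$, independently of everything else, launch a burst from $(I(s_t),a_t)$. It occupies times $t+1,\dots,t+J$ and ends the episode.

Let $Y:=(mA^2\iota)^{1/3}T^{2/3}$. RB-SCAL is the target search applied to these runs, with $\Phi:=600\big((R+J)Y+\eta A\sqrt{mJ}\,T\big)$.

### 4.2 Regret Analysis of RB-SCAL

**Theorem 12.** *Under Asm. 2, 3 and 11, with probability at least $1-\delta$ the regret of RB-SCAL satisfies*
$$\Delta(T)=\widetilde O\Big(c\big(mA^2(\ln(|\mathcal F|/\delta)+mA)\big)^{1/3}T^{2/3}+\eta A\sqrt m\,T\Big).$$

**Proof sketch.** As in Doeblin's method, we split each kernel into a part covered by the data from its cell and a small residual. Bounding the residual by its mass would give a term linear in $T$. We instead follow it through successive transitions, where it shrinks faster than the number of action sequences grows. This yields the next lemma, in which the regression error is paid for by the bonus and by the decrease of a bounded potential. The complete proof is in App. C.

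Set $W_j=e_j=0$ for $j>H$, and for $j\le H$ define
$$W_j(s):=\max_a\Big\{e_j(s,a)+\sqrt{P(W_{j+1}^2)(s,a)/(4A)}\Big\}.$$
Backward induction gives $0\le W_j\le2R$.

**Lemma 13.** *On the good event, for all $(s,a)$,*
$$e_j(s,a)+2PW_{j+1}(s,a)\le W_j(s)+B(I(s),a).$$

**Proof.** The claim is immediate if $B(I(s),a)=4R$. Otherwise $N:=N_k(I(s),a)\ge1$. Let $\tilde p$ be the average of $p(\cdot|s_i,a)$ over the $N$ corresponding launch times $i$.

The measure $(p(\cdot|s,a)-\tilde p)_+$ is dominated by $p(\cdot|s,a)$ and has mass at most $1/(16A)$. By the Cauchy-Schwarz inequality,
$$2PW_{j+1}(s,a)\le2\sqrt{\tilde p(W_{j+1}^2)}+\sqrt{P(W_{j+1}^2)(s,a)/(4A)}.$$
Since $2\sqrt5\le5$, it remains to prove $\tilde p(W_{j+1}^2)\le5A\beta/N$.

Let $\bar P$ be the transition operator of the uniform policy, and let $E_j(s):=\frac1A\sum_ae_j(s,a)^2$. Squaring the definition of $W_j$ and bounding the maximum by a sum gives $W_j^2\le2AE_j+\frac12\bar P(W_{j+1}^2)$. Iterating $J$ times,
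$$W_{j+1}^2\le2A\sum_{l=0}^{J-1}2^{-l}\bar P^lE_{j+1+l}+4R^2/T.\tag{7}$$

By Lem. 15(a), at most $M$ bursts are launched by time $T$. Hence there are at most $JM$ training times before $t_k$.

Fix $(f,v)\in\mathcal F\times\mathcal V$, and attach to each burst the maximum of $(f-r-Pv)^2$ over its $J$ state-action pairs. Bursts do not overlap, so Lem. 15(a) applies to these variables, with the filtration taken at launch times. Take $(f,v)=(f_{j'},v_{j'+1})$ for any $j'\le H$. By Lem. 5, the conditional means of the variables attached to bursts before $t_k$ sum to at most $\beta$.

For a burst launched at time $i$, this conditional mean is at least $P(\bar P^lE_{j'})(s_i,a_i)$, for each $l<J$. Therefore $N\tilde p(\bar P^lE_{j'})\le\beta$. Inserting this into (7) gives
$$\tilde p(W_{j+1}^2)\le4A\beta/N+4R^2/T\le5A\beta/N.\qquad∎$$

**Remark.** Suppose both rewards and transitions are $\alpha$-Hölder on $[0,1]^d$, with $\alpha\le1$, as in Qian et al. (2018). All backups are then $\alpha$-Hölder. Take for $\mathcal F$ the functions with rounded values that are constant on the cells of a second, finer grid. Then $\ln|\mathcal F|=\widetilde O(\eta^{-d/\alpha})$, and least squares amounts to averaging and rounding.

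With $\eta=T^{-\alpha/(d+3\alpha)}$, Thm. 12 gives regret $\widetilde O(T^{(d+2\alpha)/(d+3\alpha)})$. This improves on the rate $\widetilde O(T^{(2d+\alpha)/(2d+2\alpha)})$ of C-SCAL⁺ whenever $d>\alpha$. If Asm. 6 also holds for a fixed hash, Thm. 9 gives $\widetilde O(T^{(d+\alpha)/(d+2\alpha)})$, which is the rate for contextual bandits (Rigollet and Zeevi, 2010).

One might hope that a constant overlap between the kernels of a cell would suffice for either theorem. It does not, as we prove in App. D.

**Proposition 14.** *Let $T\ge\max\{32,A\}$. There is a family of MDPs satisfying Asm. 2 and 3 with $m=1$, $c=2$, $\eta=1/T$ and a common class with $\ln|\mathcal F|=O(\ln^2T)$, in which every kernel puts mass at least $1/2$ on one fixed state. Every algorithm has expected regret at least $T^{1-1/\log_2(2A)}/23$ on some MDP of the family.*

## 5. Conclusion

We have shown that a hash of fixed resolution and a least-squares oracle suffice for regret minimization in undiscounted MDPs, provided the hash captures what the agent can control. With multiplicative similarity inside cells, counterfactual counts attain the minimax regret up to logarithms in the regime of Thm. 10. With additive similarity, ordinary counts and random bursts already remove the discretization error.

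Several questions remain. We do not know whether $\sqrt T$ regret is attainable with a least-squares oracle under Asm. 11, nor the optimal dependence on $K$ under Asm. 6. Both algorithms need Bellman completeness and are given $c$, $\eta$ and the hash. Finally, a grid has exponentially many cells in the dimension, so it would be valuable to learn a small valid hash from the trajectory.

---

**Structure of the appendix.** App. A proves the two lemmas shared by both algorithms. App. B and C contain the regret proofs, App. D the lower bounds, and App. E the concentration inequalities.

## A. Target search and regression

### A.1 Proof of Lem. 4

There are at most $T$ runs. With probability at least $1-\delta/2$, no run with $g\le g^*$ is aborted, so $\bar g\ge g^*$ throughout.

Asm. 2 gives $(r+Ph^*)(s,a)\le g^*+h^*(s)$. Apply Lem. 15(c) to the centred variables $r_t+h^*(s_{t+1})$, once for each starting time. With probability at least $1-\delta/2$, any $n$ consecutive rewards sum to at most
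$$ng^*+c+2c\sqrt{T\ln(2T/\delta)/2}\le ng^*+\Phi.$$
We work on the intersection of these two events.

If a run of length $n$ is completed, then $gn-\Phi\le ng^*+\Phi$, so $\bar g-g^*\le3\Phi/n$. Each aborted run at the next length lowers $\bar g$ by $\Phi/(2n)$, so there are at most six of them. No run is aborted at $n=1$, since then $g\le0$. At most $1+\log_2T$ lengths are used, with at most seven runs each.

An aborted run has $g>g^*$ and passed the test one step earlier, so its regret is at most $\Phi+1\le2\Phi$. Any other run has $g\ge g^*-\Phi/n$ and lasts at most $n$ steps, so its regret is also at most $2\Phi$. ∎

### A.2 Proof of Lem. 5

Fix $v\in\mathcal V$ and let $\zeta_i:=r_i+v(s_{i+1})-(r+Pv)(s_i,a_i)$. Given $\mathcal H_i$, this variable is centred and lies in an interval of length $R$. For $f\in\mathcal F$, let $d_i^f:=(f-r-Pv)(s_i,a_i)$ at training times and $d_i^f:=0$ otherwise. Lem. 15(b), applied with both signs, gives for all partial sums
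$$\Big|\sum_id_i^f\zeta_i\Big|\le\frac14\sum_i(d_i^f)^2+\frac{R^2\iota}2.$$
Take $v=v_{j+1}$ and let $f'$ be given by Asm. 3. Since $f_j$ minimizes the squared loss, summing over $i\le t_k-2$ gives
$$\sum_i(d_i^{f_j})^2-2\sum_id_i^{f_j}\zeta_i\le\sum_i(d_i^{f'})^2-2\sum_id_i^{f'}\zeta_i.$$
Hence $\sum_i(d_i^{f_j})^2\le3\eta^2n+4R^2\iota$. Time $t_k-1$ adds at most $R^2$. ∎

## B. Regret Proof of CC-SCAL (Proof of Thm. 9)

The theorem is trivial if $\Phi\ge T$, so assume $\Phi<T$. By Lem. 4, it suffices to show that a run is $\Phi$-reliable. Fix $g\le g^*$ and work on the good event.

**Optimism and Bellman equation.** Let $t=t_k+j-1$ and $U_t:=(f_j+2b)(s_t,a_t)$. The choice of $a_t$ gives $U_t\ge\max_af_j(s_t,a)$. By (5), we also have $U_t-g+\xi_j(s_t)\ge0$. Together these account for the clipping at zero and give
$$v_j(s_t)\le U_t-g+\xi_j(s_t)+B_j(I_t).$$
By the definition of $\xi_j$,
$$U_t\le(r+Pv_{j+1})(s_t,a_t)+3b(s_t,a_t)+\xi_j(s_t).$$
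Let $\zeta_t:=r_t+v_{j+1}(s_{t+1})-(r+Pv_{j+1})(s_t,a_t)$. Combining the two displays,
$$g-r_t\le\big(v_{j+1}(s_{t+1})-v_j(s_t)\big)-\zeta_t+B_j(I_t)+\big(3b(s_t,a_t)+2\xi_j(s_t)\big).\tag{8}$$
We sum (8) over $1\le t\le n$, for any $n\le T$. The first term telescopes within episodes and contributes at most $3c(T/H+1)\le\varepsilon T+3c$. The second contributes at most $R\sqrt{T\iota}$, by Lem. 15(c).

**Bounding the exploration bonus.** Let $y_t:=\nu_{I_t}\big(b_{t_k}(\cdot,\pi_t(\cdot))\big)$. Each cell is visited at most $2H$ times during episodes that start with fewer than $H$ visits to it. So Lem. 7(c) gives
$$\sum_tB_j(I_t)\le RmH+8K^2\sum_ty_t+2\varepsilon T+2c.$$
The last term of (8) lies in $[0,5R]$. By (3) and Lem. 7(a), its mean given $\mathcal H_{t-1}^+$ is at most $3Ky_t+\varepsilon/2$. By Lem. 15(a), its sum is at most $6K\sum_ty_t+\varepsilon T+5R\iota$.

It remains to bound $\sum_ty_t$. Episodes have length $H$, so $b_{t_k}\le2b_t$ during episode $k$. Fix a cell $I$, a state $s\in I$ and an action $a$. At the successive times with $I_t=I$ and $\pi_t(s)=a$, the count $N_t(s,a)$ equals $0,1,2,\dots$. The corresponding values $b_t(s,a)$ therefore sum to at most $RH(2+\ln T)$. Summing over actions, integrating against $\nu_I$ and summing over cells gives
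$$\sum_ty_t\le2mARH(2+\ln T).$$

**Completing the proof.** Including time $0$, every partial sum of $g-r_t$ is at most
$$28K^2mARH(2+\ln T)+RmH+4\varepsilon T+R\sqrt{T\iota}+5R\iota+5c+1.$$
Let $X:=K^{3/2}\sqrt{mA\beta T}$. Since $X<T$, we have $T\ge KmA$ and $T\ge\iota$. The definitions of $H$, $\varepsilon$ and $\beta$ then give
$$K^2mARH\le2X,\qquad\varepsilon T\le X,\qquad R\le R\iota\le R\sqrt{T\iota}\le X.$$
The total is at most $56X(2+\ln T)+14X\le\Phi$. Since also $\Phi\ge R\sqrt{T\iota}$, Lem. 4 applies. ∎

## C. Regret Proof of RB-SCAL (Proof of Thm. 12)

Assume again that $\Phi<T$, fix $g\le g^*$ and work on the good event.

**Optimism and Bellman equation.** Let $U_j(s):=\max_a\{f_j(s,a)+B(I(s),a)\}$. We claim that $U_j-g\ge h^*-W_j$ and $v_j\ge h^*-W_j$. The second inequality holds at $H+1$. Suppose it holds at $j+1$, and let $a$ attain the maximum in Asm. 2 at $s$. By Lem. 13,
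$$U_j(s)-g\ge h^*(s)-PW_{j+1}(s,a)-e_j(s,a)+B(I(s),a)\ge h^*(s)-W_j(s).$$
Clipping preserves this lower bound because it is at most $3c$. This proves the claim.

The claim implies $v_j\le U_j-g+W_j$. At a greedy step, with $B_t:=B(I(s_t),a_t)$, it follows that
$$g-r(s_t,a_t)\le Pv_{j+1}(s_t,a_t)-v_j(s_t)+B_t+e_j(s_t,a_t)+W_j(s_t).$$
Set $\psi_j:=v_j-2W_j\in[-4R,3c]$. Applying Lem. 13 once more,
$$g-r(s_t,a_t)\le P\psi_{j+1}(s_t,a_t)-\psi_j(s_t)+2B_t.$$
By time $T$ there are at most $M$ bursts, and hence at most $T/H+M+1\le2M$ episodes. Telescoping costs at most $5R$ per episode, and each burst costs at most $J$. With Lem. 15(c), every partial sum of $g-r_t$ is at most
$$1+(10R+J)M+4R\sqrt{T\iota}+2\sum_{\text{greedy }t\le T}B_t.\tag{9}$$

**Bounding the exploration bonus.** Each episode contains at most one launch. Successive launches from a given pair therefore see the counts $0,1,2,\dots$. By the Cauchy-Schwarz inequality,
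$$\sum_{\text{launch times }t\le T}B_t\le4RmA+10A\sqrt{m\beta M}.$$
Every greedy step is a launch time with probability $1/H$. Apply Lem. 15(a) to $B_t$ multiplied by the launch indicator. Since $mA\le\iota$,
$$\sum_{\text{greedy }t\le T}B_t\le H\big(16R\iota+20A\sqrt{m\beta M}\big).$$

**Completing the proof.** From $Y<T$ we get $T>mA^2\iota$. This implies
$$T/Y\le H\le2T/Y,\qquad\iota\le\sqrt{T\iota}\le Y,\qquad M\le3Y,\qquad H\iota\le2Y.$$
Using $mA^2\iota=Y^3/T^2$, we also obtain $HA\sqrt{m\beta M}\le12RY+15\eta A\sqrt{mJ}\,T$. Hence (9) is at most
$$579RY+3JY+600\eta A\sqrt{mJ}\,T\le\Phi.$$
The run is $\Phi$-reliable and $\Phi\ge R\sqrt{T\iota}$, so Lem. 4 applies. ∎

## D. Lower bounds

All MDPs in this section are finite and communicating. Their optimality equations therefore have solutions with constant gain (Puterman, 1994, Chaps. 8–9).

### D.1 Proof of Thm. 10

**Construction.** Set
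$$n:=\lfloor m/3\rfloor,\quad A':=A-2,\quad\tau:=c/3,\quad Q:=\lceil e^D\rceil,\quad\theta:=\frac1{\tau A'},\quad\kappa:=\frac\tau{40}\sqrt{\frac{nA'D}T}.$$
The condition on $T$ gives $n\kappa\le1/2$.

A *context* is an array $x\in\{-1,0,1\}^{Q\times A'}$. Its entries are drawn independently, and equal $1$ and $-1$ with probability $\theta/2$ each. There are $n$ *sites* arranged in a cycle. Site $i$ has three cells: the set of states $(i,x)$, and the two singletons $(i,+)$ and $(i,-)$. Every transition into the first cell draws a fresh context. The process starts in such a cell, with a fresh context.

In state $(i,x)$ the reward is $1/2$. One action stays in the same cell, and one moves to the first cell of the next site. The other $A'$ actions are *gambles*, which lead to $(i,+)$ or $(i,-)$. These two states pay $1$ and $0$ respectively. Under every action they return to the first cell of site $i$ with probability $1/\tau$, and otherwise stay put.

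In the reference MDP $M_0$, all gambles are fair. In $M_{i\ell}$, for $i\le n$ and $\ell\le Q$, gamble $a$ in state $(i,x)$ leads to $(i,+)$ with probability $1/2+\kappa x(\ell,a)$. Gambles at other sites remain fair. The family consists of all the $M_{i\ell}$.

**The assumptions hold.** Asm. 6 holds with $K=1$. Every backup has the form $r+\sum_Ip(I|\cdot)z_I$ with $z_I\in[0,3c]$. Let $\mathcal F$ contain these functions for all $M_{i\ell}$ and all $z_I$ that are multiples of $1/T$. Then $\eta=1/T$ and $|\mathcal F|\le nQ(3cT+1)^m\le e^{2D}$.

Write $g^*=1/2+\gamma$ in $M_{i\ell}$. Consider the policy that remains at site $i$ and gambles only with an action satisfying $x(\ell,a)=1$, whenever one exists. One exists with probability at least $1-e^{-1/(2\tau)}\ge1/(3\tau)$. A cycle of this policy has mean length at most $4\tau$ and mean reward $\kappa\tau$ above the baseline of $1/2$ per step. Thus $\gamma\ge\kappa/4$.

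Let $\bar h(i')$ be the mean of $h^*(i',x)$ over contexts. The optimality equation reads
$$h^*(i',\pm)=\bar h(i')+\tau(\pm\tfrac12-\gamma),$$
$$h^*(i',x)=-\gamma+\max\Big\{\bar h(i'),\ \bar h(i'+1),\ \bar h(i')+\tau\big(\kappa\,\mathbb 1\{i'=i\}\max_ax(\ell,a)-\gamma\big)\Big\}.$$
If $\gamma>\kappa$, the second line gives $\bar h(i')\le\bar h(i')-\gamma$ at a maximizer of $\bar h$, which is impossible. Hence $\gamma\le\kappa$. The second line also gives $\bar h(i')\ge\bar h(i'+1)-\gamma$, so the span of $\bar h$ is at most $n\kappa$. Every value of $h^*$ lies within $\tau$ of $[\min\bar h,\max\bar h]$. The span of $h^*$ is therefore at most $2\tau+n\kappa\le c$.

**Reduction to the number of gambles.** Fix an algorithm, and let $Z_i$ be its number of gambles at site $i$. In $M_{i\ell}$, each such gamble has expected excess reward at most $\kappa\tau$, and all other gambles have none. Hence
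$$\mathbb E_{i\ell}[\Delta(T)]\ge\kappa T/4-\kappa\tau\,\mathbb E_{i\ell}[Z_i].\tag{10}$$

Draw in advance, for each time $t$, a context $x_t$ and a return coin of bias $1/\tau$. Let $Z$ be the number of successful coins, which is binomial with mean $\mu:=T/\tau$. Consecutive gambles are separated by a successful coin, so $\sum_iZ_i\le1+Z$. Choose $i$ with $\mathbb E_0[Z_i]\le2\mu/n$, and set $n_0:=200\mu/n\le\mu/20$. Markov's inequality gives $\mathbb P_0(Z_i\le n_0)\ge0.99$.

**The special site is not detected.** A *pattern* $\omega$ lists the times, actions and outcomes $y_t\in\{\pm1\}$ of the gambles at site $i$. There are at most $(2A)^T$ patterns. The likelihood ratio of $M_{i\ell}$ with respect to $M_0$ is the value, at the realized pattern, of
$$\Lambda_\ell(\omega):=\prod_{t\in\omega}\big(1+2\kappa y_t\,x_t(\ell,a_t)\big).$$
Fix a pattern with at most $n_0$ gambles. As functions of the contexts, $\Lambda_1(\omega),\dots,\Lambda_Q(\omega)$ are i.i.d. and nonnegative. They have mean $1$ and second moment at most $\exp(4\kappa^2\theta n_0)=e^{D/2}$. By Lem. 16, their average is below $0.99$ with probability at most $\exp(-e^{D/2}/20000)$.

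Since $e^{D/2}\ge T^{3m/2}$, a union bound shows that, with probability at least $0.99$, the average is at least $0.99$ for all such patterns at once. Therefore
$$\frac1Q\sum_\ell\mathbb P_{i\ell}(Z_i\le n_0)=\mathbb E_0\Big[\mathbb 1\{Z_i\le n_0\}\,\frac1Q\sum_\ell\Lambda_\ell\Big]\ge0.98\cdot0.99\ge0.97.$$
Some $\ell$ thus has $\mathbb P_{i\ell}(Z_i>n_0)\le0.03$. Using $\mathbb E|Z-\mu|\le\sqrt\mu$ and $\mu\ge600$,
$$\mathbb E_{i\ell}[Z_i]\le n_0+1+0.03\mu+\sqrt\mu\le\mu/8.$$
By (10), the expected regret is at least $\kappa T/8$. The result follows from $n\ge m/4$ and $A'\ge A/3$. ∎

### D.2 Proof of Prop. 14

Let $J:=\lceil\log_{2A}(8T)\rceil$. Then $2^J\le2\sqrt8\,T^{1/\log_2(2A)}\le T$.

The states are the words over $\mathcal A$ of length at most $J$, and the process starts at the empty word, the root. From a word $s$ of length less than $J$, action $a$ leads to $sa$ or to the root, with probability $1/2$ each. Words of length $J$, the leaves, lead to the root. One unknown leaf pays $1$ and all other states pay $0$.

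Any two kernels share mass $1/2$, so $\operatorname{sp}(h^*)\le1+\operatorname{sp}(h^*)/2$, and the span is at most $2$. Excursions from the root have mean length at most $2$, so $g^*\ge2^{-J-1}$.

Let $\mathcal F$ consist of the functions with values in $[0,R]\cap\frac1T\mathbb Z$ that are constant except at one pair on each level below $J$, and constant except at one state on level $J$. Each $v_{f,u}$ is then constant except at one state on each level. Its backup belongs to $\mathcal F$ after rounding, whichever leaf pays. Moreover $\ln|\mathcal F|=O(J^2\ln A+J\ln T)=O(\ln^2T)$.

Choose the paying leaf uniformly. At any time, the agent is at a leaf with probability at most $2^{-J}$. Until it finds the paying leaf, its trajectory agrees with the one it follows when all rewards are zero. It therefore finds that leaf with probability at most $T2^{-J}A^{-J}\le1/8$. Its expected total reward is at most $(1+T2^{-J})/8\le T2^{-J}/4$. The expected regret is at least $T2^{-J}/4$, which gives the claim. ∎

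## E. Results of probability theory

We use the following standard inequalities.

**Lemma 15.** *Let $(\mathcal G_i)$ be a filtration and $C>0$. Each inequality below holds with probability at least $1-e^{-\iota}$, simultaneously for all $n$ in the stated range.*

*(a) Let $X_i\in[0,C]$ be adapted, and let $\mu_i:=\mathbb E[X_i|\mathcal G_{i-1}]$. For all $n$,*
$$\sum_{i\le n}\mu_i\le2\sum_{i\le n}X_i+2C\iota,\qquad\sum_{i\le n}X_i\le2\sum_{i\le n}\mu_i+C\iota.$$

*(b) Let $\zeta_i$ be martingale differences, each lying conditionally in an interval of length $C$, and let $d_i$ be bounded and predictable. For all $n$,*
$$\sum_{i\le n}d_i\zeta_i\le\frac14\sum_{i\le n}d_i^2+\frac{C^2\iota}2.$$

*(c) For the same $\zeta_i$ and all $n\le T$, $\sum_{i\le n}\zeta_i\le C\sqrt{T\iota/2}$.*

**Proof.** By Ville's inequality, a nonnegative supermartingale started at $1$ ever exceeds $e^\iota$ with probability at most $e^{-\iota}$.

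On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. So $\exp\sum_i(\mu_i/2-X_i)/C$ and $\exp\sum_i(X_i-2\mu_i)/C$ are supermartingales, which proves (a).

By Hoeffding's lemma, $\exp\sum_i(\lambda d_i\zeta_i-\lambda^2C^2d_i^2/8)$ is a supermartingale. Take $\lambda=2/C^2$ for (b). Take $d_i=1$ and $\lambda=\sqrt{8\iota/T}/C$ for (c). ∎

**Lemma 16.** *If $\Lambda_1,\dots,\Lambda_Q\ge0$ are i.i.d. with mean $1$ and second moment at most $\sigma^2$, then for $z>0$,*
$$\mathbb P\Big(\frac1Q\sum_\ell\Lambda_\ell\le1-z\Big)\le e^{-Qz^2/(2\sigma^2)}.$$

**Proof.** The bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $\mathbb E\,e^{\lambda(1-\Lambda_1)}\le e^{\lambda^2\sigma^2/2}$. Apply Markov's inequality with $\lambda=z/\sigma^2$. ∎

**The good event.** Lem. 5 uses $2|\mathcal F||\mathcal V|$ inequalities. The analysis of CC-SCAL uses a further $|\mathcal F||\mathcal V|$ in Lem. 7(a), $2|\mathcal F|mT$ in (4), and two in App. B. The analysis of RB-SCAL uses a further $|\mathcal F||\mathcal V|+1$ in Lem. 13 and two in App. C. In both cases the total is at most $9|\mathcal F|^2(2T)^q$, as stated in Sec. 2.4.
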